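# Sharp Worst-Case Coverage Error of Weighted Conformal Off-Policy Evaluation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conformal Off-Policy Evaluation predicts the return of a target policy by re-weighting $n$ trajectories of a behavior policy. Suppose that the weights are exact and have a bounded $r$-th moment, and that the scores have no ties. The known bound on the excess coverage is then $O(n^{1/r-1})$. We determine how far it can be improved for the usual non-randomized set at a fixed level. For $r>2$ the worst case is $(c+o(1))\,n^{1/(2r-2)-1}$, with an explicit constant $c$. For $1<r\le2$ the exponent $1/r-1$ is sharp. For prescribed action probabilities, such as a pair of $\epsilon$-greedy policies, we also find the worst case over all Markov Decision Processes at every horizon, up to level-dependent factors and an additive $O(1/n)$. Finally, we correct two guarantees of Foffano, Russo and Proutiere. Their shifted-values set can undercover at these same rates, and the coverage of their double-quantile set can tend to $1-\alpha/2$ instead of $1-\alpha$.

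## I. Introduction

We study the coverage of conformalized intervals for Off-Policy Evaluation (OPE) in finite-horizon Markov Decision Processes (MDPs). The learner holds $n$ calibration trajectories of a *behavior* policy. The goal is a set that contains the return of a *target* policy with probability $1-\alpha$.

Foffano, Russo and Proutiere [1] construct such sets by weighted Conformal Prediction (CP), using the likelihood ratio of the return as the weight. Their Propositions 2 and 4 place the coverage between
$$1-\alpha-\Delta_w\qquad\text{and}\qquad 1-\alpha+\Delta_w+c\,n^{1/r-1}.$$
Here $\Delta_w$ is the error in the weights, and $r\ge2$ is the order of a bounded moment of the weights. The last term remains when the weights are exact. It matters in MDPs because the moments can grow exponentially with the horizon.

The term $n^{1/r-1}$ comes from the largest normalized weight in the sample. However, coverage is affected only by the weight that straddles the empirical quantile. This quantile fluctuates on the scale $n^{-1/2}$. Moderately large weights must therefore carry target probability of order $n^{-1/2}$ to meet it regularly. Under an $r$-th moment bound, such weights have size $n^{1/(2r-2)}$ rather than $n^{1/r}$.

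*Our contributions* make this precise. They concern non-randomized sets at a fixed level, with exact weights and scores without ties.

(i) We bound the excess coverage by a functional $\Gamma_n$ of the law of the trajectory ratio. For any prescribed action probabilities and horizon, we construct an MDP that attains the bound up to a level-dependent factor and an additive $O(1/n)$ (Propositions 1 and 2).

(ii) We deduce the worst-case order under a moment bound for every $r>1$, the exact asymptotic constant for $r>2$, and the exact exponential rate in the horizon (Propositions 3–5).

(iii) We analyze the two asymmetric constructions of [1]. For shifted values, $\Gamma_n$ also governs the worst-case *loss* of coverage. For the double-quantile score, the stated upper bound fails by a constant (Propositions 6 and 7).

## II. Related work

### A. Off-Policy Evaluation (OPE)

Taufiq et al. [4] introduced outcome-dependent conformal weights for contextual bandits, and [1] extended them to MDPs. Other approaches use subsampling [5], a maximal density ratio [6], or truncated rollouts [7]. Chatterjee and Diaconis [8] showed that importance sampling typically needs a sample size exponential in the Kullback–Leibler divergence. Their threshold reappears in Proposition 5, which gives the decay rate of the coverage error above it.

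### B. Conformal Prediction (CP)

Weighted CP is due to Tibshirani et al. [2]. The bound $cn^{1/r-1}$ is due to Lei and Candès [3, Proposition 1], and was carried to OPE in [4, Proposition 4.2] and [1]. It is the closest earlier result, and we know of no improvement of its exponent for this set. Separate calibration of the two tails appears, without weights, in [9].

Recent work gives finite-sample bounds and limit theorems for training-conditional coverage [10], [11], and studies clipped weights [12]. Training-conditional coverage fluctuates on the scale $n^{-1/2}$. For $r>2$, the marginal error studied here is of smaller order. Randomizing the set removes this error entirely (see, e.g., [13]), so our lower bounds concern the sets of [1]–[4] and not all procedures.

Our proofs combine the symmetrization argument of [2], [3] with Esseen's concentration-function inequality [14] and Stone's method for local limit theorems [15].

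## III. Preliminaries

### A. Off-policy evaluation in Markov Decision Processes

An MDP has finite state and action spaces, horizon $H$, and real rewards $r_t$ whose law depends on the state-action pair $(x_t,a_t)$. Let $\pi^b$ and $\pi$ be the behavior and target policies. Write $X=x_1$, $Y=\sum_{t=1}^H r_t$, and
$$W=\prod_{t=1}^H\frac{\pi(a_t|x_t)}{\pi^b(a_t|x_t)},\qquad w(x,y)=\mathbb E[W\mid X=x,Y=y].$$
The symbols $\mathbb P,\mathbb E$ refer to $\pi^b$. Under $\mathbb P^\pi,\mathbb E^\pi$, the test trajectory follows $\pi$, independently of the calibration data, which still follow $\pi^b$.

**Assumption 1.** *The trajectory law under $\pi$ is absolutely continuous with respect to that under $\pi^b$. The calibration pairs $(X_i,Y_i)_{i\le n}$ are i.i.d. Each score function $s$ is fixed before calibration, and $V=s(X,Y)$ has no atoms under $\pi^b$.*

This assumption is in force throughout. It makes $w$ the likelihood ratio of $(X,Y)$. We abbreviate $w=w(X,Y)$, $w_i=w(X_i,Y_i)$ and $V_i=s(X_i,Y_i)$.

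Let $\nu,\nu^b$ be distributions on the actions, with $\nu^b>0$. A policy pair has *type* $(\nu,\nu^b)$ if, in each state, it equals $(\nu,\nu^b)$ after a common relabeling of the actions. Two $\epsilon$-greedy policies around the same deterministic policy, as in [1], form such a pair. The type and the horizon determine the law of $W$.

### B. Weighted conformal prediction

For a level $\beta\in(0,1)$, define
$$\hat F_n^{x,y}=\frac{\sum_{i\le n}w_i\delta_{V_i}+w(x,y)\delta_\infty}{\sum_{i\le n}w_i+w(x,y)},\qquad \hat C_n(x)=\{y:s(x,y)\le \mathrm{Quantile}_\beta(\hat F_n^{x,y})\},$$
where $\mathrm{Quantile}_\beta(F)=\inf\{v:F(v)\ge\beta\}$. The *excess coverage* is
$$e_n(\beta)=\mathbb P^\pi[Y\in\hat C_n(X)]-\beta .$$
We write $\bar\beta=1-\beta$ and $\gamma=\beta\bar\beta$. The letter $C$ denotes universal constants. Subscripts on constants indicate what they depend on.

## IV. The Excess Coverage

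Let $\kappa(t)=\min(1,t/\sqrt n)$. The quantity that governs the excess coverage is
$$\Gamma_n=\inf_{b\ge0}\Big\{\frac bn+\mathbb E\big[(W-b)_+\,\kappa(W)\big]\Big\}.\tag{1}$$
Taking $b=0$ shows that $\Gamma_n\le1$. Without the factor $\kappa$, (1) is the standard bound on $\frac1n\mathbb E\max_{i\le n}W_i$.

### A. The pivotal weight

Let $U=F(V)$ and $U_i=F(V_i)$, where $F$ is the distribution function of $V$ under $\pi$. Then $\mathbb E[w;U<u]=u$ for $u\in[0,1]$. Define
$$Z(u)=\sum_{i=1}^n w_i\big(\mathbf 1_{\{U_i<u\}}-\beta\big),\qquad f(z)=(z+\bar\beta)\,\mathbf 1_{\{-\bar\beta\le z<\beta\}}.$$
Note that $0\le f\le1$ and $\int f=1/2$. Call the test point *pivotal* if $-\bar\beta w\le Z(U)<\beta w$.

**Lemma 1.** *Almost surely, the test point is covered if and only if $Z(U)<\beta w$. Moreover, for all $b\ge0$,*
$$e_n(\beta)=\mathbb E^\pi f\big(Z(U)/w\big),\qquad \mathbb P^\pi[\text{pivotal},\,w\le b]\le\frac b{n+1}.$$

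*Proof.* The test point is covered exactly when $\sum_i w_i\mathbf 1_{\{V_i<V\}}<\beta(\sum_iw_i+w)$. This is the first claim.

Now draw the test point from $\pi^b$, give it index $n+1$, and multiply by $w_{n+1}$ to change measure. Put $\Sigma=\sum_{i\le n+1}w_i$ and $B_j=\sum_{i\le n+1}w_i\mathbf 1_{\{V_i<V_j\}}$. The event $\Sigma=0$ contributes nothing. Otherwise the intervals $(B_j,B_j+w_j]$ partition $(0,\Sigma]$. Let $J$ index the one that contains $\beta\Sigma$.

By symmetry, the coverage equals
$$\frac1{n+1}\mathbb E\sum_jw_j\mathbf 1_{\{B_j<\beta\Sigma\}}=\frac{\mathbb E[B_J+w_J]}{n+1}.$$
Since $\mathbb E\Sigma=n+1$, a second use of symmetry gives
$$e_n(\beta)=\mathbb E\big[B_{n+1}+w_{n+1}-\beta\Sigma;\ J=n+1\big].$$
The event $J=n+1$ says that the test point is pivotal, and the integrand is $Z(U_{n+1})+\bar\beta w_{n+1}$. This proves the identity. In the same way, $\mathbb P^\pi[\text{pivotal},w\le b]=\mathbb E[w_J;w_J\le b]/(n+1)$. ∎

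### B. Upper bound

We use Esseen's inequality [14]. If $\xi,\xi',\xi_1,\dots,\xi_n$ are i.i.d. and $I$ is a closed interval of length $l>0$, then
$$\mathbb P\Big[\sum_i\xi_i\in I\Big]\le\frac{C\,l}{\sqrt{n\,\mathbb E[\min(|\xi-\xi'|,l)^2]}}.\tag{2}$$

**Lemma 2.** *Let $L=\gamma\sqrt n$. If $\mathbb P^\pi[w>\lambda]\le L/n$, then $\mathbb P[|Z(u)|\le\lambda]\le C\lambda/L$ for every $u\in[0,1]$.*

*Proof.* Put $\delta=\mathbb P^\pi[w>\lambda]\le1/4$. Then $\lambda\ge\mathbb E[w;w\le\lambda]\ge3/4$. We may assume that $\lambda\le L/8$. This gives $L\ge6$, $\sqrt n\ge24$ and $\delta\le\gamma/24$. Let $\xi=w(\mathbf 1_{\{U<u\}}-\beta)$.

Suppose first that $\beta/2\le u\le1-\bar\beta/2$. Let $\zeta$ be $\xi$ clipped to $[-\lambda,\lambda]$. Then
$$\mathbb E\zeta_+\ge\bar\beta(u-\delta)\ge\gamma/4,\qquad \mathbb E\zeta_-\ge\beta(1-u-\delta)\ge\gamma/4.$$
Hence $\mathbb E|\zeta-z|\ge\gamma/4$ for every real $z$. For an independent copy $(\xi',\zeta')$, we obtain
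$$\mathbb E\min(|\xi-\xi'|,2\lambda)\ge\mathbb E|\zeta-\zeta'|\ge\gamma/4.$$
The claim follows from Jensen's inequality and (2) with $l=2\lambda$.

For all other $u$ we have $|u-\beta|\ge\gamma/2$. Write $Z(u)=Z'+Z''$, where $Z'$ collects the terms with $w_i\le\lambda$. Then
$$|\mathbb EZ'|\ge n(\gamma/2-\delta),\qquad \operatorname{Var}Z'\le n\lambda,\qquad \mathbb E|Z''|\le n\delta.$$
Since $\lambda\le n\gamma/192$, the event $|Z(u)|\le\lambda$ forces $|Z'-\mathbb EZ'|+|Z''|\ge n\gamma/4$. By Chebyshev's and Markov's inequalities, its probability is at most $64\lambda/L^2+8/\sqrt n\le14\lambda/L$. ∎

**Proposition 1.** *For every MDP, policy pair and score,*
$$0\le e_n(\beta)\le\mathbb P^\pi[\text{pivotal}]\le C\,\Gamma_n/\gamma .$$
*The same holds with $w$ in place of $W$ in (1).*

*Proof.* The first two inequalities follow from Lemma 1. For the third, let $L=\gamma\sqrt n$, $\kappa_L(t)=\min(1,t/L)$ and
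$$G(b)=b/n+\mathbb E[w\kappa_L(w);w>b].$$
We first show that $\mathbb P^\pi[\text{pivotal}]\le CG(b)$ for all $b\ge0$. Let $b_0$ be the smallest number with $\mathbb P^\pi[w>b_0]\le L/n$, and let $b_1=\min(b_0,L)$.

A test point of weight $\lambda>b_1$ is pivotal with probability at most $C\kappa_L(\lambda)$. This is trivial if $\lambda\ge L$, and it is Lemma 2 otherwise. Together with Lemma 1, this settles the case $b\ge b_1$. If $b<b_1$, then $\mathbb P^\pi[w\ge b_1]\ge L/n$ gives $G(b)\ge b_1/n$. Hence $G(b_1)\le2G(b)$, which settles this case too.

We now pass from $w$ to $W$. The function $\psi(t)=(t-b)_+^2/((t-b)_++L)$ is convex, and
$$\tfrac18\,t\,\kappa_L(t)\mathbf 1_{\{t>2b\}}\le\psi(t)\le(t-b)_+\kappa(t)/\gamma.$$
Thus $G(2b)\le2b/n+8\,\mathbb E\psi(w)$, and $\mathbb E\psi(w)\le\mathbb E\psi(W)$ by Jensen's inequality. It remains to minimize over $b$. ∎

Two extensions are immediate.

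- *Estimated weights.* Let $\hat w\ge0$ be fixed before calibration, with $\mathbb E\hat w=1$. Apply the proof to the test law $\hat w\,d\mathbb P$, which is at total variation distance $\Delta_w=\frac12\mathbb E|\hat w-w|$ from the target law. The coverage lies in $[\beta-\Delta_w,\ \beta+\Delta_w+C\Gamma_n/\gamma]$, with $\Gamma_n$ computed from $\hat w$.
- *No test weight.* Dropping the atom at $\infty$ changes the decision only for pivotal points. The plain importance-weighted quantile therefore has coverage within $C\Gamma_n/\gamma$ of $\beta$.

### C. A matching MDP

The weight $w$ is a conditional expectation of $W$, and the rewards decide what is conditioned on. We choose rewards that place the largest ratios at the quantile and average all other ratios together.

**Proposition 2.** *For each $\beta$ there are $c_\beta>0$ and $n_\beta$ with the following property. For every type $(\nu,\nu^b)$, horizon $H$ and $n\ge n_\beta$, some MDP with policies of this type and score $s(x,y)=y$ satisfies*
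$$e_n(\beta)\ge c_\beta\,(\Gamma_n-2/n).$$

*Proof.* *Selecting the ratios.* Choose $b\ge0$ and a function $h^*$ with values in $[0,1]$, equal to $1$ above $b$ and to $0$ below $b$. We require that $\mathbb E[h^*\kappa]\le1/n$, with equality if $b>0$. Here and below, functions inside expectations are evaluated at $W$. Then
$$\mathbb E[h^*W\kappa]=b/n+\mathbb E[(W-b)_+\kappa].$$
For every $b'\ge0$ we also have $h^*W\kappa\le b'h^*\kappa+(W-b')_+\kappa$. Hence $\mathbb E[h^*W\kappa]=\Gamma_n$.

Fix $\theta\in(0,1/2]$. Put $h=\theta h^*\mathbf 1_{[2,\infty)}$ and $\delta=\mathbb E[hW]$. Using $W\le\sqrt n\,\kappa+W\kappa$ for the last bound, we get
$$\mathbb E[h\kappa]\le\frac1{2n},\qquad \mathbb E[hW\kappa]\ge\theta\Big(\Gamma_n-\frac2n\Big),\qquad \delta\le\min\Big\{\frac12,\ \frac1{\sqrt n}+\theta\Gamma_n\Big\}.\tag{3}$$

*The MDP.* There is one initial state. The state records the time and the running product of the action ratios. The policies draw their actions from $\nu$ and $\nu^b$. All rewards before time $H$ are zero.

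At time $H$ the state-action pair determines $W$. The trajectory is *flagged* with probability $h(W)$, and the reward is drawn as follows.

- If it is not flagged, the reward is uniform on $[0,1]$ with probability $\beta$, and uniform on $[2,3]$ otherwise.
- If it is flagged and $W=\lambda$, the reward is uniform on an interval $I_\lambda\subset(1,2)$. These finitely many intervals are disjoint.

Thus $w=\lambda$ on $I_\lambda$. On unflagged trajectories, $w$ equals the constant $w_0=(1-\delta)/(1-\mathbb Eh)\in[1/2,1]$.

*The lower bound.* Fix a flagged test point of weight $\lambda\ge2$. By (3) and Markov's inequality, with probability at least $1/2$ the flagged calibration points satisfy $\sum\kappa(W_i)<1$. Their total weight is then less than $\sqrt n$. On this event, conditionally on the flagged points,
$$Z(U)=z_0+w_0(N-\beta n'),\qquad |z_0|\le\sqrt n,\quad n-\sqrt n\le n'\le n,\quad N\sim\mathrm{Bin}(n',\beta).$$
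Take $n\ge4$ and let $\lambda'=\min(\lambda,\sqrt n)\ge2$. The interval $[-\bar\beta\lambda'/2,\beta\lambda')$ has length at least $\lambda'/2$. So at least $\lfloor\lambda'/2\rfloor\ge\lambda'/4$ integer values of $N$ place $Z(U)$ in it.

Each of these values satisfies $|N-\beta n'|\le4\sqrt n$. By the local de Moivre–Laplace theorem, each has probability at least a positive multiple of $n^{-1/2}$ once $n\ge n_\beta$. Integrating over the test point and using (3), we obtain
$$\mathbb P^\pi\big[\text{flagged},\ -\bar\beta w/2\le Z(U)<\beta w\big]\ge c'_\beta\,\theta\,(\Gamma_n-2/n),\tag{4}$$
where $c'_\beta$ does not depend on $\theta$. On this event $f(Z(U)/w)\ge\bar\beta/2$. Take $\theta=1/2$ and apply Lemma 1. ∎

For an $\epsilon$-greedy pair this MDP has $O(H^2)$ states. The example also covers the symmetric score of [1]. Indeed, if the reward is multiplied by an independent random sign, that score becomes $|y|$ minus a constant.

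## V. Dependence on the moments and on the horizon

Separating the cases $b\ge\lambda/2$ and $b<\lambda/2$ in (1) gives, for every $\lambda>0$,
$$\Gamma_n\ge\frac\lambda{2n}\,\min\Big\{1,\ \frac{\mathbb P^\pi[W\ge\lambda]}{\max(\lambda/n,\ n^{-1/2})}\Big\}.\tag{5}$$

### A. The worst-case order

Let $\mathcal E_n(\beta,r,M)$ be the supremum of $e_n(\beta)$ over all MDPs, policy pairs and scores with $\mathbb Ew^r\le M^r$.

**Proposition 3.** *Let $r>1$, $M^r\ge2$, and*
$$b_*=\min\big\{n,\ Mn^{1/r},\ (M^r\sqrt n)^{1/(r-1)}\big\}.$$
*For $n\ge n_{\beta,r}$,*
$$c_\beta\,b_*/n\le\mathcal E_n(\beta,r,M)\le C\,b_*/(\gamma n).$$

*Proof.* Suppose that $\mathbb EW^r\le M^r$. The expectation in (1) is at most $M^rb^{1-r}$. If $r\ge2$, it is also at most $M^rb^{2-r}/\sqrt n$. Take for $b$ the second and third terms of $b_*$, respectively. When $r<2$, the third term is at least the second. Since also $\Gamma_n\le1$, we get
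$$\Gamma_n\le2b_*/n.\tag{6}$$
This holds for any $M\ge1$, and equally with $w$ in place of $W$. Proposition 1 gives the upper bound.

For the lower bound, take $H=1$ and two actions. Give the first action ratio $b_*$ and target probability $\frac12\max(b_*/n,n^{-1/2})$. The other ratio is at most $1$, so
$$\mathbb EW^r\le1+\tfrac12\max\big(b_*^r/n,\ b_*^{r-1}/\sqrt n\big)\le M^r.$$
Hence $\mathbb Ew^r\le M^r$ for all rewards. By (5), $\Gamma_n\ge b_*/(4n)$. Now apply Proposition 2, noting that $b_*\to\infty$ uniformly in $M$. ∎

For fixed $M$, the exponent $1/r-1$ is therefore sharp exactly when $r\le2$. For $r=3$, the rate $n^{-2/3}$ improves to $n^{-3/4}$ and no further. If $M$ grows with the horizon, the improvement disappears once $M\ge n^{1/2-1/r}$.

### B. The exact constant

Fix $r>2$, $M>1$ and $\beta$. Let $d_n=n^{1/(2r-2)}$, let $\varphi$ be the standard normal density, and put
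$$\sigma^2=\mathbb E\big[w^2(\mathbf 1_{\{U<\beta\}}-\beta)^2\big].$$
If $\mathbb Ew^r\le M^r$, Jensen's inequality gives $2\gamma\le\sigma\le M$.

**Lemma 3.** *Fix $\eta\in(0,1)$. Uniformly over laws with $\mathbb Ew^r\le M^r$, over $u\in[0,1]$ and over $\lambda\in[\eta d_n,d_n/\eta]$,*
$$\mathbb Ef\big(Z(u)/\lambda\big)=\frac{\lambda}{2\sigma\sqrt n}\big[\varphi(z_u)+o(1)\big],\qquad z_u=\frac{\sqrt n\,(u-\beta)}\sigma.$$

*Proof.* We have $\lambda\to\infty$ and $\lambda=o(\sqrt n)$. If $|u-\beta|>n^{-1/4}$, Chebyshev's inequality gives $\mathbb P[|Z(u)|\le\lambda]=O(n^{-1/2})$. Also $\varphi(z_u)=o(1)$, so the claim holds in this range.

Let $|u-\beta|\le n^{-1/4}$ and $\xi=w(\mathbf 1_{\{U<u\}}-\beta)$. Hölder's inequality under $\mathbb P^\pi$ gives
$$|\mathbb E\xi^2-\sigma^2|\le M^{r/(r-1)}|u-\beta|^{(r-2)/(r-1)}.$$
So the characteristic function $\chi$ of $\xi-\mathbb E\xi$ satisfies, uniformly,
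$$\chi(t)=1-(\sigma^2+o(1))\,t^2/2+O(|t|^{\min(r,3)}).$$
Let $g$ be continuous and integrable, with compactly supported Fourier transform $\hat g$. Fourier inversion gives
$$\frac{\sigma\sqrt n}\lambda\,\mathbb Eg\Big(\frac{Z(u)}\lambda\Big)=\frac1{2\pi}\int\hat g\Big(\frac{\lambda t}{\sigma\sqrt n}\Big)e^{itz_u}\,\chi\Big(\frac t{\sigma\sqrt n}\Big)^n dt.$$
On the support of the integrand, the argument of $\chi$ is $O(1/\lambda)$. There $|\chi|^n\le e^{-t^2/4}$ for large $n$. By dominated convergence, the right side is $\varphi(z_u)\int g+o(1)$.

The indicator of a bounded interval lies between two such functions whose integrals are arbitrarily close (Selberg's functions [16]). Approximating $f$ from above and below by step functions, we see that the same is true of $f$. Since $\int f=1/2$, the claim follows. ∎

**Proposition 4.** *Let $r>2$, $M>1$ and $k=(r-1)/(r-2)$. Define*
$$m(t)=\beta^rt^{1-r}+\bar\beta^r(1-t)^{1-r},\qquad K=\max_{0<t<1}\frac{\sqrt{t(1-t)}}\gamma\,\big(M^r-m(t)\big).$$
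*Then*
$$\lim_{n\to\infty}n^{1-\frac1{2r-2}}\,\mathcal E_n(\beta,r,M)=\tfrac12\,\|\varphi\|_{L^k(\mathbb R)}\,K^{1/(r-1)}.$$

The limit is positive because $m(\beta)=1$.

*Proof.* *Upper bound.* Fix a small $\eta$, and split $\mathbb E^\pi f(Z(U)/w)$ according to the test weight. We use the identities $d_n^{r-1}=\sqrt n$ and $d_n^{2-r}/\sqrt n=d_n/n$.

Weights $w\le\eta d_n$ contribute at most $\eta d_n/n$, by Lemma 1.

For small $\eta$ we have $\mathbb P^\pi[w>d_n/\eta]\le M^r\eta^{r-1}/\sqrt n\le\gamma/\sqrt n$. By Lemma 2, weights $w>d_n/\eta$ therefore contribute at most
$$\frac{C\,\mathbb E[w^2;w>d_n/\eta]}{\gamma\sqrt n}\le\frac{CM^r\eta^{r-2}}\gamma\cdot\frac{d_n}n.$$

For the remaining weights we use Lemma 3. Its error term contributes $o(1)\,\mathbb E[w^2;w>\eta d_n]/\sqrt n=o(d_n/n)$. Put $A=\mathbb E[w^r;w>\eta d_n]$. Since $U$ is uniform under $\pi$, Hölder's inequality bounds the main term by
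$$\frac{A^{1/(r-1)}}{2\sigma\sqrt n}\Big(\frac\sigma{\sqrt n}\Big)^{1/k}\|\varphi\|_k=\frac{d_n}{2n}\,\|\varphi\|_k\Big(\frac A\sigma\Big)^{1/(r-1)}.$$

Let $t=\mathbb P[U<\beta]$, and note that $\mathbb P^\pi[w>\eta d_n]=o(1)$. Jensen's inequality on $\{U<\beta\}$ and on its complement gives
$$\sigma^2\ge\frac{\gamma^2}{t(1-t)},\qquad \mathbb E[w^r;w\le\eta d_n]\ge(1-o(1))\,m(t).$$
In particular $m(t)$ is bounded, and $A\le M^r-m(t)+o(1)$. Hence $A/\sigma\le K+o(1)$. Let $n\to\infty$ and then $\eta\to0$.

*Lower bound.* Let $t$ attain $K$, and let $\sigma_0=\gamma/\sqrt{t(1-t)}$. Take a positive step function $g$ on an interval $[-R,R]$, with $\int g^{r-1}=1$. For $u\in[0,1]$, set
$$w(u)=K^{1/(r-1)}d_n\,g\big(\sqrt n(u-\beta)/\sigma_0\big)\qquad\text{if }|u-\beta|\le R\sigma_0/\sqrt n.$$
Set $w(u)=\beta/t$ to the left of this window, and $w(u)=\bar\beta/(1-t)$ to its right. For large $n$,
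$$\int_0^1\frac{du}{w(u)}\le1,\qquad \int_0^1w(u)^{r-1}du\le m(t)+K\sigma_0=M^r.$$

Take $H=1$, one state, and one action for each interval $I$ on which $w$ is constant. This action has a reward uniform on $I$, target probability $|I|$, and behavior probability $|I|/w$. The remaining behavior probability goes to an action that $\pi$ never takes, with a reward uniform on $[1,2]$.

With the score $s=y$, we have $\mathbb Ew^r\le M^r$ and $\sigma\to\sigma_0$. By Lemma 3, the window alone contributes
$$\frac{d_n}{2n}\,K^{1/(r-1)}\Big(\int g\varphi+o(1)\Big)$$
to $e_n(\beta)$. By duality, the supremum of $\int g\varphi$ over $R$ and $g$ is $\|\varphi\|_k$. ∎

### C. Long horizons

For a type with $\nu\ne\nu^b$, let $D=\mathrm{KL}(\nu\|\nu^b)$ and $\Lambda(t)=\log\mathbb E_{a\sim\nu}[(\nu(a)/\nu^b(a))^t]$.

**Proposition 5.** *Fix $\beta$ and $\rho>0$. Let $n=\lceil e^{\rho H}\rceil$ and*
$$\ell=\inf_{t>0}\ \min\Big\{\frac{\Lambda(t)+\rho}{1+t},\ \frac{\Lambda(t)+\rho/2}t\Big\}.$$
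*As $H\to\infty$, the supremum of $e_n(\beta)$ over all MDPs and scores, with policies of this type, is $e^{-H(\rho-\ell)+o(H)}$. Moreover, $\rho>\ell$ if and only if $\rho>D$.*

*Proof.* We have $\Lambda(t)\ge tD$ and $\Lambda'(0)=D$. This gives the last claim, and also $0<\min(\rho,D)\le\ell\le\rho$. By Propositions 1 and 2, it then suffices to show that $n\Gamma_n=e^{H\ell+o(H)}$.

The upper bound is (6) with $r=1+t$ and $M^r=e^{H\Lambda(t)}$. For the lower bound, the definition of $\ell$ gives
$$\sup_{t\ge0}\,\{t\ell-\Lambda(t)\}\le\min(\rho-\ell,\ \rho/2).$$
Under $\pi$, $\log W$ is a sum of $H$ bounded i.i.d. variables with cumulant generating function $\Lambda$. Let $\lambda=e^{H\ell'}$ with $\ell'<\ell$. Cramér's large-deviation lower bound yields
$$\mathbb P^\pi[W\ge\lambda]\ge e^{-H\min(\rho-\ell,\,\rho/2)-o(H)}\ge e^{-o(H)}\max(\lambda/n,\ n^{-1/2}).$$
Apply (5) and let $\ell'\uparrow\ell$. ∎

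## VI. Asymmetric score functions

### A. Shifted values

The shifted-values set of [1] uses the score $s(x,y)=y$ and is defined by
$$\hat C_n^{\rm SV}(x)=\big\{y:\mathrm{Quantile}_{\alpha/2}(\hat F_n^{x,y})\le y\le\mathrm{Quantile}_{1-\alpha/2}(\hat F_n^{x,y})\big\}.$$
It is stated there to have coverage at least $1-\alpha$. However, the atom at $+\infty$ raises both endpoints, so the excess at the lower endpoint becomes a loss.

**Proposition 6.** *For every $\alpha\in(0,1)$,*
$$\mathbb P^\pi[Y\in\hat C_n^{\rm SV}(X)]=1-\alpha+e_n(1-\alpha/2)-e_n(\alpha/2).\tag{7}$$
*In particular, the coverage is within $C\Gamma_n/\alpha$ of $1-\alpha$. Conversely, for every type, horizon and $n\ge n_\alpha$, some MDP with policies of this type has coverage at most*
$$1-\alpha-c_\alpha\Gamma_n+C_\alpha/n.$$

*Proof.* Up to a null event, the set is the difference of the two nested one-sided sets. This gives (7), and Proposition 1 gives the first bound.

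For the converse, use the MDP of Proposition 2 with $\beta=\alpha/2$. Let $\lambda$ be the test weight, $S$ the total calibration weight, and $B$ the calibration weight below the test return. Define
$$O_t=\big(B+\lambda-t(S+\lambda)\big)\,\mathbf 1_{\{B<t(S+\lambda)\le B+\lambda\}}.$$
By Lemma 1, the loss of coverage is $\mathbb E^\pi[(O_\beta-O_{1-\beta})/\lambda]$. The integrand lies in $[-1,1]$. It can be nonzero in three cases.

1. *The test point is not flagged.* Its weight is at most $1$. By Lemma 1 at level $1-\beta$, this case contributes at least $-1/n$.

2. *It is flagged and pivotal at level $\beta$.* Then $O_\beta-O_{1-\beta}\ge\min\{O_\beta,(1-\alpha)\lambda\}\ge0$. By (4), this case contributes at least $c'_\alpha\theta(\Gamma_n-2/n)$.

3. *It is flagged and pivotal at level $1-\beta$ only.* Then $Z=B-\beta S$ satisfies both $Z\ge\beta\lambda$ and $Z\ge(1-\alpha)S-\beta\lambda$. All weights are at least $1/2$, so adding these inequalities gives $Z\ge(1-\alpha)n/4$. Given any flagged test point, the unflagged terms of $Z$ are centered, so $\mathbb E|Z|\le\sqrt n+n\delta$. By Markov's inequality, (3) and $\Gamma_n\le1$, this case has probability at most
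$$\frac{4\delta(n^{-1/2}+\delta)}{1-\alpha}\le\frac{32/n+8\theta^2\Gamma_n}{1-\alpha}.$$

Choosing $\theta$ small enough in terms of $\alpha$ completes the proof. ∎

The rates of Propositions 3 and 5 are thus also the worst-case rates of undercoverage of this set. The failure is visible even when $\pi=\pi^b$: for $n=20$ and $\alpha=0.1$, the coverage is $18/21<0.9$.

At long horizons the failure can be complete. Take one state and two distinct $\epsilon$-greedy policies. Let each reward be the indicator of the greedy action plus independent uniform noise on $[0,1/H)$. The return then determines $W$, so $w=W$. Coverage requires $S\ge\alpha W/2$, while $\mathbb ES=n$ and $H^{-1}\log W\to D$ under $\pi$. Hence the coverage tends to zero if $n\le e^{\rho H}$ with $\rho<D$.

The repair is to intersect the sets for the scores $y$ and $-y$, each at level $1-\alpha/2$. The two failure events are disjoint, since each needs more than half of the total weight on its own side of the test return. By Proposition 1, the coverage then lies in $[1-\alpha,\ 1-\alpha+C\Gamma_n/\alpha]$.

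### B. Double-quantile score

The double-quantile set $\hat C_n^{\rm DQ}$ intersects the level-$(1-\alpha/2)$ sets for the scores $q_{\rm lo}(x)-y$ and $y-q_{\rm hi}(x)$. Here $q_{\rm lo}$ and $q_{\rm hi}$ estimate the $\alpha/2$ and $1-\alpha/2$ quantiles of the behavior return.

With exact weights, [1, Proposition 4] bounds its coverage by $1-\alpha+cn^{1/r-1}$. The proof applies this bound to each one-sided set, although each has coverage at least $1-\alpha/2$. The statement itself fails, because the two failure events can nearly coincide.

**Proposition 7.** *The coverage of $\hat C_n^{\rm DQ}$ lies in $[1-\alpha,\ 1-\alpha/2+C\Gamma_n/\alpha]$. For every $\alpha\in(0,1/2)$, there is an MDP with two states, two actions, $H=1$ and $w\le2$ in which the coverage tends to $1-\alpha/2$, even though $q_{\rm lo}$ and $q_{\rm hi}$ are exact.*

*Proof.* The lower bound is a union bound. The upper bound is Proposition 1 for either one-sided set.

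For the example, let the initial state be $1$ with probability $\alpha/2$, and $0$ otherwise. The behavior policy is uniform on the actions $\{0,1\}$, and the target policy always takes action $0$. The reward of action $1$ in state $0$ is uniform on $[-5,-4]\cup[4,5]$. Every other reward is uniform on $[-1,1]$. Then
$$q_{\rm hi}(0)=-q_{\rm lo}(0)>4,\qquad q_{\rm hi}(1)=-q_{\rm lo}(1)=1-\alpha.$$
Under $\pi$, both scores are below $-3$ in state $0$ and above $-2$ in state $1$. So for both scores, almost surely, $U<1-\alpha/2$ in state $0$ and $U>1-\alpha/2$ in state $1$.

By the law of large numbers, $Z(u)/n\to u-(1-\alpha/2)$. By Lemma 1, the probability that a test point is covered tends to one in state $0$ and to zero in state $1$. ∎

## VII. Conclusion

We determined the worst-case excess coverage of non-randomized weighted conformal OPE at a fixed level, for exact weights and scores without ties. It is governed by the weight at the quantile, which can be much smaller than the largest weight. For $r>2$, this replaces the rate $n^{1/r-1}$ by $n^{1/(2r-2)-1}$, with an exact constant. The same rates describe the undercoverage of the shifted-values set, while the double-quantile set can overcover by $\alpha/2$.

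The MDPs that attain these rates depend on $n$ and on the level. Dependence on $n$ is unavoidable, since a fixed finite MDP has $\Gamma_n\le\max W/n$. These MDPs also store the running action ratio in their state. It remains open how much smaller the error is under mixing dynamics with a fixed number of states, such as the inventory problem studied in [1].

## References

[1] D. Foffano, A. Russo and A. Proutiere. Conformal off-policy evaluation in Markov decision processes. arXiv:2304.02574, 2023.

[2] R. J. Tibshirani, R. F. Barber, E. J. Candès and A. Ramdas. Conformal prediction under covariate shift. *NeurIPS*, 2019.

[3] L. Lei and E. J. Candès. Conformal inference of counterfactuals and individual treatment effects. *J. R. Stat. Soc. B*, 83(5):911–938, 2021.

[4] M. F. Taufiq, J.-F. Ton, R. Cornish, Y. W. Teh and A. Doucet. Conformal off-policy prediction in contextual bandits. arXiv:2206.04405, 2022.

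[5] Y. Zhang, C. Shi and S. Luo. Conformal off-policy prediction. arXiv:2206.06711, 2022.

[6] T. Kuipers, R. Tumu, S. Yang, M. Kazemi, R. Mangharam and N. Paoletti. Conformal off-policy prediction for multi-agent systems. arXiv:2403.16871, 2024.

[7] F. Gan, Y. Lu, Y. Zhang and Y. Liu. Conformal prediction beyond the horizon: Distribution-free inference for policy evaluation. arXiv:2510.26026, 2025.

[8] S. Chatterjee and P. Diaconis. The sample size required in importance sampling. *Ann. Appl. Probab.*, 28(2), 2018.

[9] Y. Romano, E. Patterson and E. J. Candès. Conformalized quantile regression. *NeurIPS*, 2019.

[10] M. Pournaderi. Sharp training-conditional coverage for conformal prediction under covariate shift. arXiv:2609.33456, 2026.

[11] M. Pournaderi. Weighted conformal prediction under covariate shift: Process limits, estimated weights and efficiency. arXiv:2611.20052, 2026.

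[12] J. Wang and S. Goel. Weight clipping for robust conformal inference under unbounded covariate shifts. arXiv:2605.02072, 2026.

[13] X. Hu and J. Lei. A two-sample conditional distribution test using conformal prediction and weighted rank sum. *J. Amer. Statist. Assoc.*, 119, 2024.

[14] C.-G. Esseen. On the concentration function of a sum of independent random variables. *Z. Wahrscheinlichkeitstheorie verw. Geb.*, 9:290–308, 1968.

[15] C. Stone. A local limit theorem for nonlattice multi-dimensional distribution functions. *Ann. Math. Statist.*, 36:546–551, 1965.

[16] J. D. Vaaler. Some extremal functions in Fourier analysis. *Bull. Amer. Math. Soc.*, 12:183–216, 1985.
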